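\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\tr}{{\rm Tr}\,}
\newcommand{\diag}{{\rm diag}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}

\begin{document}
\title{Finite conductance corrections to all level correlations
of chiral power-law banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the $k$-level correlation functions near the origin for complex
Gaussian chiral banded matrices on a ring of $n$ sites, with bandwidth $r_0$ and
entries decaying as $r^{-\alpha}$, $1/2<\alpha<3/2$. The result holds for every
fixed $k$ and every fixed number of zero modes. We assume that the effective
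conductance $g_*$ satisfies
$n^\varepsilon\le g_*\le n^{-\varepsilon}\min(n,r_0^2)$; at $\alpha=1$ this
means $n^\varepsilon\le r_0\le n^{1-\varepsilon}$. We prove that the first
$O(g_*)$ levels are correlated like the Bessel process seen through an explicit
Gaussian change of coordinates. The error is smaller than the finite conductance
corrections, from the level spacing up to the scale $g_*$. For $\alpha>3/4$ the
case $k\le2$ without zero modes gives the $\sigma$ model formulas of
Garc\'{\i}a-Garc\'{\i}a and Takahashi. Their conjectured two-level function is
shown to be false for $3/4<\alpha<3/2$, $\alpha\ne1$. For $\alpha\le3/4$, where
their mode sums diverge, the oscillations of the density are damped by a
Gaussian.
\end{abstract}
\maketitle

\section{Introduction}

Symmetry decides the level statistics of a disordered metal on the scale of the
level spacing. A chiral Hamiltonian
\begin{equation}\label{H}
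{\cal H}=\begin{pmatrix}0&C\\ C^\dag&0\end{pmatrix}
\end{equation}
has a spectrum symmetric about zero, and $\nu$ zero modes if the two dimensions
of $C$ differ by $\nu$. When the conductance $g$ is infinite and time reversal is
broken, the levels near the origin follow the Bessel kernel of the chiral
Gaussian unitary ensemble (chGUE) \cite{VZ}.

At finite $g$ the diffusion modes leave a trace. In the bulk, Altshuler and
Shklovskii \cite{AS} found the smooth part of the correction, and Kravtsov and
Mirlin (KM) \cite{KM} the term of order $g^{-2}$ at short distances. Andreev and
Altshuler (AA) \cite{AA} found that at distances of order $g$ the oscillations
are damped by a spectral determinant. Chiral versions for normal diffusion are in
Ref.~\cite{Tak}. Banded matrices with entries decaying as $r^{-\alpha}$
\cite{prbm} replace normal by anomalous diffusion, and in the bulk they are
expected to be critical at $\alpha=1$.

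Garc\'{\i}a-Garc\'{\i}a and Takahashi \cite{GT} combined the power law with
chiral symmetry. From a supersymmetric $\sigma$ model they obtained, for $\nu=0$,
the density of states (DoS) and the two-level correlation function (TLCF) at the
origin, separately in the KM and AA domains. At $\alpha=1$ their formulas match a
solvable model of fermions at finite temperature \cite{GV}, and this led them to
conjecture a closed form of the TLCF for all $\alpha$. The reduction to the
$\sigma$ model comes without error bounds. Moreover the resulting mode sums
diverge for $\alpha\le3/4$, a range containing the exponent they propose for QCD.

On the rigorous side, Erd\H{o}s and Knowles \cite{EK} proved the
Altshuler--Shklovskii formulas for band matrices on mesoscopic scales, where the
oscillations are averaged out. Delocalization and bulk universality were proved
for short range bands in Refs.~\cite{YY,ER}, and for power-law bands by Fan, Yang
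and Yin \cite{FYY}. Universality of the least singular value is known for mean
field models, see e.g. Ref.~\cite{CL}. These universality theorems identify the
limit $g=\infty$. We know of no published proof of a finite conductance
correction for a chiral band matrix.

In this work we prove a single formula for the matrix model itself,
Theorem~\ref{main}. Under condition (\ref{cond}) on the bandwidth it covers all
$k$-level functions, all $\nu$, all $1/2<\alpha<3/2$, and both domains together
with the region between them. It says that a finite conductance acts on the
chGUE as a Gaussian random unfolding. Heuristic relatives of this picture are the
modified Coulomb gas of Ref.~\cite{JPB}, the Gaussian counting function of
Ref.~\cite{BK} and the bosonization of Ref.~\cite{KT}.

The proof uses several known ideas. Splitting off a mean field Gaussian
component and using its contour integral goes back to Br\'ezin and Hikami and to
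Johansson \cite{Joh}. Adding the disorder scale by scale along characteristics
was done by von Soosten and Warzel for a hierarchical model \cite{SW}. Flow
equations for resolvent loops, and the gain from their vanishing sums, are due to
Yau and Yin \cite{YY}; see also Refs.~\cite{ER,FYY}. At the origin even the
diagonal of the resolvent has a massless mode, and we control it with a chiral
Ward identity.

Section~\ref{s2} states the theorem and analyzes the resolvent.
Section~\ref{s3} completes the proof and gives explicit formulas.
Section~\ref{s4} deals with $\alpha=1$, the conjecture and strong disorder, and
Sec.~\ref{s5} with $\alpha\le3/4$.

\section{The chiral power-law ensemble}\label{s2}

\subsection{Definitions and main result}

Let $1/2<\alpha<3/2$ and $s=2\alpha-1$. On the ring $\mathbb Z_n$ put
\begin{equation}
S(r)=\frac1{A_0}\sum_{l\in\mathbb Z}\frac1{1+|(r+ln)/r_0|^{2\alpha}},\qquad
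\hat S_p=\sum_{r\in\mathbb Z_n}S(r)e^{2\pi ipr/n},
\end{equation}
with $A_0$ fixed by $\hat S_0=1$. Take an $n\times n$ matrix of independent
centered circular complex Gaussians with variances $S(i-j)$. Delete any $\nu$
prescribed rows and call the result $C$. For $\nu=0$, Eq.~(\ref{H}) is the
periodic version of the ensemble of Ref.~\cite{GT}, up to a unitary
transformation and a change of units.

Let $E_j$ be the positive eigenvalues of $\cal H$, and let
$z(E)=n\int_0^E\sqrt{(4-x^2)_+}\,dx$. We write $\rho_k$ for the correlation
functions of the points $\lambda z(E_j)$, and $T_k$ for their connected parts.
The deterministic number $\lambda\approx1$ renormalizes the level spacing. The
DoS and TLCF of Ref.~\cite{GT} are $\pi T_1$ and $\pi^2T_2$. Define
\begin{equation}
g_*=\min\{r_0^{s}n^{1-s},(nr_0)^{1/2}\},\qquad
g_p=\frac{n(1-\hat S_p^2)}{|\hat S_p|},\qquad
\cD(z)=\prod_{p\in\mathbb Z_n\setminus0}\Bigl(1+\frac{z^2}{g_p^2}\Bigr)^{-1/2}.
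\end{equation}
The first entry of the minimum is the relevant one for $\alpha\ge3/4$. Let $X$ be
the centered odd Gaussian process with covariance
\begin{equation}\label{cov}
\Gamma(z,z')=\frac12\ln\frac{\cD((z-z')/2)}{\cD((z+z')/2)}
=\sum_{p\ne0}\int_0^\infty\frac{du}u\,e^{-2g_pu}\sin zu\,\sin z'u .
\end{equation}
With $\phi(z)=z+X(z)$ set
\begin{equation}\label{rhoX}
\rho_k^X(z_1,\dots,z_k)=\Bigl\langle\det\bigl[K_\nu(\phi(z_i),\phi(z_j))\bigr]
\prod_i\phi'(z_i)\Bigr\rangle,\qquad
K_\nu(x,x')=\sqrt{xx'}\int_0^1wJ_\nu(xw)J_\nu(x'w)\,dw .
\end{equation}
The determinant is entire in the $\phi(z_i)$ and polynomially bounded on the real
axis, so the average is well defined. Let $T_k^X$ be the connected parts of the
$\rho_k^X$.

\begin{theorem}\label{main}
Fix $\alpha\in(1/2,3/2)$, $\nu\ge0$, $k\ge1$ and $\varepsilon,L>0$. Assume
\begin{equation}\label{cond}
n^\varepsilon\le g_*\le n^{-\varepsilon}\min(n,r_0^2).
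\end{equation}
There are $c>0$ and a number $\lambda=1+O(n^{-c}/g_*)$, the latter independent of
$k$, such that for large $n$ and all $z_1,\dots,z_k\in(0,Lg_*]$,
\begin{equation}\label{err}
|T_k-T_k^X|\le n^{-c}\,\frac{1+\max_iz_i}{g_*^2\,(1+d)^{k-1}},\qquad
d=\min_{i\ne j}|z_i-z_j| .
\end{equation}
For $k=1$ the factor containing $d$ is absent.
\end{theorem}

For bounded $z_i$ the error is $o(g_*^{-2})$. For separations of order $g_*$ it
is $o(g_*^{-k})$. At $\alpha=1$ condition (\ref{cond}) reads
$n^\varepsilon\le r_0\le n^{1-\varepsilon}$. Its part
$g_*\le n^{-\varepsilon}r_0^2$ is an extra restriction only for $\alpha<1$, where
it holds if $r_0\ge n^{1/3+\varepsilon}$.

Below, $\lesssim$ and $\asymp$ hide constants depending on the fixed parameters.
We write $\delta$ for a negative power of $n$ and $\ell$ for a power of $\ln n$;
both may change from line to line. ``W.o.p.'' means outside an event whose
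probability is smaller than every power of $1/n$.

\subsection{Scale decomposition and flow equations}

Put $t_*=\frac n2\min S\asymp(r_0/n)^s$. Let $t=2^{-j}t_*$, with $j\ge0$ the least
integer such that $N:=nt\le g_*$. Then $N\asymp g_*$ and $t\le n^{-\varepsilon}$.
Before rows are deleted, our matrix is the sum of a matrix $A$ with variances
$S-t/n$ and an independent Ginibre matrix with variances $t/n$.

We build $A$ from $O(\ln n)$ layers. Let $\chi_0$ be smooth, even and decreasing
on $\mathbb R_+$, equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. The partial
sums of the layers are first $(S(r)-t_*/n)\chi_0(r/b)$, with
$b=2^j\lceil r_0\rceil\le n/8$, and then $S-2^{-j}t_*/n$, with $b=n$. Each layer
$B$ is added during one unit of a time $\theta$, by running independent complex
Brownian motions with variance rates $B(i-j)$. Let $S_\theta$ be the accumulated
profile and $\tau=1-\sum_rS_\theta(r)$. Thus $\tau$ falls from $1$ to $t$, by a
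bounded factor in each layer, and $\tau\asymp(r_0/b)^s$ until it reaches $t_*$.

Each layer is even, is supported in $|r|\lesssim b$, and satisfies
$0\le B\lesssim\tau/b$. The absolute values of its second differences sum to
$O(\tau/b^2)$. Two summations by parts express $B(r)$ through a constant and the
triangles $(j-|r|)_+$. The triangle counts the arcs of length $j$ containing two
points at distance $|r|$. Hence
\begin{equation}\label{arcs}
B(i-j)=\sum_Jc_J1_J(i)1_J(j),\qquad |J|\lesssim b,\qquad
\sum_{J\cap a\ne\emptyset}|c_J|\lesssim\tau/b .
\end{equation}
Here $J$ runs over arcs, and $a$ is any {\it block} of a partition of the ring
into arcs with lengths in $[b/2,b]$.

We treat a {\it reference ensemble} in parallel. It has size $n'=n^{12}$, the flat
profile $1/n'$, the same $\nu$, and $t'=N/n'$. Its matrix $A'$ is built from flat
layers. Everything below applies to it on reading $n'$ for $n$, $r_0$ and $b$, and
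$\varepsilon/12$ for $\varepsilon$.

Let $H$ be the matrix (\ref{H}) formed from the square matrix $A(\theta)$. Its
sites $x$ lie on two copies of the ring, distinguished by $\sigma_x=\pm1$. We
regard $B$ and $S_\theta$ as $2n\times2n$ matrices joining the two copies. For a
large constant $L_0$ consider the decreasing domains
\[
{\cal U}_\theta=\{\xi\in\mathbb C:\ |\xi|\le\min(L_0\tau,10^{-2}),\
{\rm Re}\,\xi\ge-0.9\,\tau\}.
\]
Let $m\approx1$ solve $1/m-m=\xi$, and put
\[
\eta=\xi+\tau m,\qquad G=(\eta+iH)^{-1},\qquad f_x=G_{xx}-m,\qquad v=\sigma f .
\]
Then ${\rm Re}\,\eta\asymp|\eta|\asymp\tau$. Primes will refer to a second point
$\xi'$. With $\mu=mm'$ define
\[
\cL_{xy}=\sigma_x\sigma_yG_{xy}G'_{yx},\qquad \Theta=\mu(1-\mu S_\theta)^{-1}.
\]
Since $\sigma G\sigma=(\eta-iH)^{-1}$, we have $\cL_{xy}=|G_{xy}|^2$ for
$\xi'=\bar\xi$. It\^o's formula gives
\begin{align}
dG&=-iG\,dH\,G-G\,\diag(Bf)\,G\,d\theta,\label{dG}\\
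dv&=\cL|_{\xi'=\xi}\,Bv\,d\theta-i\sigma\,\diag(G\,dH\,G),\label{dv}\\
d\cL&=(\cL B\cL+{\cal T})\,d\theta+\text{martingale},\qquad
d\Theta=\Theta B\Theta\,d\theta,
\end{align}
where ${\cal T}_{xy}=-\sigma_x\sigma_y[(G\,\diag(Bf)G)_{xy}G'_{yx}
+G_{xy}(G'\diag(Bf')G')_{yx}]$.

By the resolvent identity,
$G\sigma G'\sigma=(G+\sigma G'\sigma)/(\eta+\eta')$. So the row and column sums
of $\cL$ are $(G_{xx}+G'_{xx})/(\eta+\eta')$, while those of $\Theta$ are
$(m+m')/(\eta+\eta')$. This is the Ward identity: the matrix
\[
R=\cL-\Theta-V,\qquad V=\diag(f+f')/(\eta+\eta'),
\]
has vanishing row and column sums. It satisfies
\begin{equation}\label{dR}
dR=(\Theta BR+RB\Theta+Q)\,d\theta+d{\cal M},\qquad
Q=(R+V)B(R+V)+\Theta BV+VB\Theta+{\cal T}-\dot V,
\end{equation}
where $\dot V$ is the drift of $V$ and $\cal M$ is a martingale. The constant
vector is an eigenvector of $B\Theta$. Therefore $Q$ and $d{\cal M}$ separately
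have vanishing row sums. At $\theta=0$ both $v$ and $R$ vanish.

\subsection{Estimates along the flow}

A {\it cell} is an arc of length at most $b$ in one copy of the ring. Write $f(I)$
and $R(I,J)$ for sums over cells, and $\langle I,J\rangle=1+{\rm dist}(I,J)/b$.
Fix $q=\lceil100/\varepsilon\rceil$, put $\Lambda=n^{1/q}$, and define
\[
\|f\|=\max_I\frac{|f(I)|}b,\qquad
\|R\|=\max_{I,J}\frac\tau b\,|R(I,J)|\,\langle I,J\rangle^q .
\]
The conductance at scale $b$ is $\gamma=\tau b$. The expected sizes of the two
norms are
\[
Y=\gamma^{-1}+(r_0b)^{-1/2},\qquad Z=\gamma^{-1}+r_0^{-1}.
\]

\begin{proposition}\label{flow}
W.o.p., $\|f\|\le\Lambda^2Y$ and $\|R\|\le\Lambda^5Z$ for all times $\theta$ and
all $\xi,\xi'\in{\cal U}_\theta$.
\end{proposition}

We need two lemmas. Quantities without a subscript refer to a time $\theta\le T$.

\begin{lemma}\label{arith}
We have $\tau^2b\gtrsim\min(r_0,\tau_T^2b_T)$ and
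$Y\lesssim Z\lesssim Z_T\lesssim n^{-\varepsilon}$. With
$\kappa=1+\gamma/\gamma_T$,
\[
\kappa Y\lesssim Z_T,\qquad \kappa YZ\lesssim n^{-\varepsilon}Y_T,\qquad
\kappa Z^2\lesssim n^{-\varepsilon}Z_T .
\]
\end{lemma}

\pf Up to constants, $\gamma$ and $\tau^2b$ start from $r_0$, first increase and
then decrease; either stage may be absent. The final value of $\gamma$ is $N$, and
$r_0\ge n^\varepsilon$. This gives the first sentence. Next,
$Y_T\gtrsim1/r_0$ for $\alpha\ge1$ and for the reference ensemble, while
$Y_T\gtrsim1/N$ for $\alpha<1$. So $Y_T\gtrsim n^\varepsilon r_0^{-2}$ and
$Z_T^2\lesssim n^{-\varepsilon}Y_T$, which settles the case $\kappa\lesssim1$.

Two cases remain. For $\alpha>1$ and for the reference ensemble,
$\gamma\lesssim r_0$. Then $Y\asymp Z\asymp1/\gamma$ and the claims are
immediate. For $\alpha<3/4$ and $T$ in a flat layer,
$\gamma_T\ge N\asymp(nr_0)^{1/2}$. The claims then follow from
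$\gamma Y\lesssim N/r_0$, $\gamma YZ\lesssim Y+N/r_0^2$ and
$\gamma Z^2\lesssim\gamma^{-1}+N^2/r_0^3$.\eop

For a function $h=(h_+,h_-)$ on the sites and a block $a$, let $\omega_a(h)$ be
the total variation of $h_+$ and $h_-$ on $a$, including the step to the next
block, plus $\min_a|h_+-h_-|$.

\begin{lemma}\label{test}
We have $\sum_y|\Theta_{xy}|e^{c|x-y|/b}\lesssim1/\tau$. For a cell $I$ at time
$T$ put $h=(\tau_T/\tau)\Theta^{-1}\Theta_T1_I$. Then $h_\pm$ are bounded and have
bounded total variation. They are smaller than every power of $1/n$ beyond
distance $b_T\ln^2n$ from $I$. Finally,
\begin{equation}\label{osc}
\frac\gamma{\gamma_T}\sum_a\omega_a(h)\le\ell\kappa,\qquad
\frac1{\gamma_T^2}\sum_a\omega_a(h)^2\le\ell\,Y_T^2 .
\end{equation}
\end{lemma}

\pf From ${\rm Re}\,\eta={\rm Re}\,m\,(|m|^{-2}-1+\tau)$ we get
$|\mu|(1-\tau)\le1-c_1\tau$. Since $s<2$, the second moment of $S_\theta$ is
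$O(\tau b^2)$. As $S_\theta$ is even with range $O(b)$, it follows that
$\sum_rS_\theta(r)e^{\pm cr/b}\le1-\tau+O(c^2\tau)$. For small $c$ the Neumann
series gives the bound on $\Theta$.

Now $\Theta^{-1}\Theta_T=1+(S_T-S_\theta)\Theta_T$, and $S_T-S_\theta$ has mass
at most $\tau$. So $h$ is a combination of translates of $1_I$, on either copy,
with bounded total weight and exponential tails. This proves the next claims.

On the ring, $h_+-h_-=\pm(\tau_T/\tau)(1+\mu S_\theta)(1+\mu S_T)^{-1}1_I$. The
operator $(1-\mu S_T)/2$ has norm at most $1$ on $l^1$ and $l^\infty$. On $l^2$
its norm is at most $1-c$. Indeed, during the first layer
$|\mu|(1-\tau_T)\le1-c$. Afterwards $S_T\gtrsim1/r_0$ on $|r|\le r_0$, so the
eigenvalues of $S_T$ exceed $-(1-\tau_T)+c$, and $\mu$ is near $1$. Expanding in
powers of this operator shows that $(1+\mu S_T)^{-1}$ has norm $O(\ln n)$ on
$l^1$ and $l^\infty$. Thus
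\[
\sum_a\omega_a^j\le\ell\,[1+(\tau_T/\tau)^jb_T/b],\qquad j=1,2 .
\]
Together with Lemma~\ref{arith} this is (\ref{osc}).\eop

\noindent{\it Proof of Proposition~\ref{flow}.} Stop the flow when one of the
bounds first fails. Before that time both norms are at most $1$. We take them to
be maximized over $\xi,\xi'$.

{\it Sources.} By (\ref{arcs}), for arbitrary matrices and vectors,
$\|R_1BR_2\|\lesssim\|R_1\|\|R_2\|$, $\|R_1Bf\|\lesssim\|R_1\|\|f\|$ and
$\max|Bf|\lesssim\tau\|f\|$. Also $\|\Theta\|\lesssim1$, and
$\|V\|+\|\dot V\|\lesssim\|f\|$ by (\ref{dv}). Taking $\xi'=\bar\xi$ gives
\begin{equation}\label{HS}
\|1_IG1_J\|_\HS^2\lesssim(b/\tau)\langle I,J\rangle^{-q},
\end{equation}
with an extra factor $\Lambda^5Z$ when $\langle I,J\rangle\ge\ln^2n$.

The sum ${\cal T}(I,J)$ consists of traces of three resolvents. Insert
$\sum_a1_a$ next to $\diag(Bf)$. Of the two factors $1_IG1_a$ and $1_aG1_J$, one
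spans at least half the distance from $I$ to $J$, up to $O(b)$. Use (\ref{HS}) for
it and for $1_JG'1_I$. Bound the other factor in operator norm by the smaller of
$O(1/\tau)$ and its Hilbert--Schmidt norm. The sum of this minimum over $a$ is
$O(\gamma^{1/q}/\tau)$. Hence $\|{\cal T}\|\lesssim\Lambda\|f\|$ and
\begin{equation}\label{Q}
\|Q\|\lesssim\Lambda^{10}Z^2+\Lambda^3Y .
\end{equation}

Let $h,h'$ be the functions of Lemma~\ref{test} for two cells $I,J$ at time $T$.
Duhamel's formula for (\ref{dv}) and (\ref{dR}) reads
\begin{align}
\frac{v_T(I)}{b_T}&=\int_0^T\frac\tau{\gamma_T}
\bigl[h\cdot(R+V)Bv\,d\theta-i\tr(dH\,G\sigma hG)\bigr],\label{Duv}\\
\frac{\tau_T}{b_T}R_T(I,J)&=\int_0^T\frac{\tau^2}{\gamma_T}\,
h\cdot(Q\,d\theta+d{\cal M})h'.\label{DuR}
\end{align}
We use the following consequence of summation by parts. Subtract from $h$ one of
its values on a block $a$. On a block $a'$ the difference is then a combination of
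indicators of cells, whose total weight is at most a constant times the sum of the
$\omega$'s from $a$ to $a'$. With (\ref{HS}) this also gives
\begin{equation}\label{comm}
\|[G,h]\|_\HS^2\lesssim(b/\tau)\sum_a\omega_a(h)^2 .
\end{equation}
A martingale $\tr(dH\,{\cal A})$ has quadratic variation rate
$\sum B_{xy}|{\cal A}_{xy}|^2\lesssim(\tau/b)\|{\cal A}\|_\HS^2$.

{\it The vector $v$.} Expand $B$ by (\ref{arcs}), and write $J_\pm$ for the two
copies of an arc $J$ in that expansion. In $h\cdot R1_{J_\pm}$ we may subtract a
constant from $h$, by the Ward identity. The same holds in each term of
\[
h\cdot VBv=\eta^{-1}\sum_Jc_J\bigl[(hf)(J_-)f(J_+)-(hf)(J_+)f(J_-)\bigr].
\]
Choose for the constant a value of $h$ on $J$. This gives
$|h\cdot(R+V)Bv|\lesssim b\|f\|(\|R\|+\|f\|)\sum_a\omega_a$. So the drift in
(\ref{Duv}) is at most
$\ell\kappa\Lambda^7YZ\le\ell\Lambda^7n^{-\varepsilon}Y_T$.

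The matrix $G\sigma G$ commutes with $\sigma$, while $dH$ anticommutes with it.
Hence $\tr(dH\,G\sigma hG)=\tr(dH\,G\sigma[h,G])$. By (\ref{comm}) and
(\ref{osc}), the martingale in (\ref{Duv}) has variation rate at most
$\ell Y_T^2$.

{\it The matrix $R$, nearby cells.} Let ${\rm dist}(I,J)=ub_T$, and first let
$u\le10\ln^2n$. The weight $(1+u)^q$ then costs only a factor $\ell$. Since the
row sums of $Q$ vanish, we may subtract a value of $h'$ separately for each block
of the left index. Thus
$|h\cdot Qh'|\lesssim(b/\tau)\|Q\|\sum_a\omega_a(h')$. By (\ref{Q}) and the two
lemmas, the drift in (\ref{DuR}) is at most
$\ell\kappa\|Q\|\le\ell\Lambda^3Z_T$.

Likewise $h\cdot d{\cal M}h'=\sum h_x\,d{\cal M}_{xy}(h'_y-h'_x)$, to which $V$
does not contribute. This is $i\tr(dH\,G\sigma[G',h']\sigma hG)$ plus a similar
term with $G$ and $G'$ exchanged. By (\ref{comm}) the variation rate in
(\ref{DuR}) is again at most $\ell Y_T^2$.

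{\it The matrix $R$, distant cells.} Let $u>10\ln^2n$. With a negligible error,
cut $h$ and $h'$ off at distance $b_T\ln^2n$ from $I$ and $J$. The supports contain
at most $\ell(b_T/b)^2$ pairs of blocks, each carrying a weight
$O((ub_T/b)^{-q})$. So the drift is at most
$\ell(\gamma/\gamma_T)\|Q\|u^{-q}\le\ell\Lambda^3Z_Tu^{-q}$.

The martingale is given by ${\cal A}=G\sigma h'G'\sigma hG$ and a similar term.
Only the pieces $1_a{\cal A}1_{a'}$ with $a,a'$ at distance $O(b)$ contribute.
Either $a'$ is at distance at least $ub_T/3$ from the support of $h$, or $a$ is
that far from the support of $h'$. In the first case the improved form of
(\ref{HS}) bounds both $\|hG1_{a'}\|_\HS^2$ and $\|h'G'h\|_\HS^2$ by
$\ell(b/\tau)\Lambda^5Zu^{-q}$. Take the factor $hG1_{a'}$ out in operator norm and
sum over $a$; the remaining $G$ costs $O(\tau^{-2})$. The second case is
symmetric. The variation rate in (\ref{DuR}) is therefore at most
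\[
\ell\Lambda^{10}\gamma Z^2\gamma_T^{-2}u^{-2q}
\le\ell\Lambda^{10}n^{-\varepsilon}Z_T^2u^{-2q}.
\]

{\it Conclusion.} A continuous martingale whose quadratic variation is at most a
number $W$ stays below $W^{1/2}\ln n$ w.o.p. The total time is $O(\ln n)$. Take a
union bound over all cells and over a polynomially fine grid of $(T,\xi,\xi')$.
Then w.o.p. $\|f_T\|\le\Lambda Y_T$ and $\|R_T\|\le\Lambda^4Z_T$ at all grid points
before the stopping time. W.o.p. $f$ and $R$ are H\"older continuous in
$(\theta,\xi,\xi')$ with polynomially bounded constants. The norms and thresholds
change by bounded factors between layers. Since both bounds have been improved by
a factor $\Lambda$, w.o.p. the flow is never stopped.\eop

\subsection{Gaussian fluctuations of the determinant}

Let ${\cal H}_A$ be the matrix (\ref{H}) formed from $A$ with the $\nu$ rows
deleted. At the final time define $F$ by
\begin{equation}\label{F}
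\ln\det(\eta+i{\cal H}_A)=-2n\ln m-n(1-t)m^2+F(\xi).
\end{equation}
Put $\Xi_A(z)=[F(iE)-F(-iE)]/2i$, where $z=z(E)$. Let $X_0$ be a Gaussian process
independent of $X$, with the covariance (\ref{cov}) of a single mode $g_0=2N$.

\begin{proposition}\label{clt}
W.o.p. $F(\xi)-F(0)=O(\ell)$, uniformly for $\xi/t$ in compact subsets of the
interior of the rescaled final domain. Moreover $A$, $A'$, $X_0$ and $X$ can be
coupled, with $A'$ independent of $X$, so that w.o.p.
\[
\Xi_A=X_0+X+O(\delta),\qquad \Xi_{A'}=X_0+O(\delta),\qquad X_0,X=O(\ell)
\]
for $|{\rm Re}\,z|\le L_0N$ and $|{\rm Im}\,z|\le c_0N$, where $c_0>0$ is small.
\end{proposition}

\pf Deleting the rows multiplies the determinant by a $\nu\times\nu$ principal
minor of $G$. We have $\sum_y|G_{xy}|^2={\rm Re}\,G_{xx}/{\rm Re}\,\eta$, and the
same for columns. So, as long as $\max|G_{xx}|\le2$, each entry in (\ref{dG}) has
drift $O(\|f\|)$ and variation rate $O(1/\gamma)$. Stopping as before gives
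$G_{xy}=m\delta_{xy}+O(\delta)$ w.o.p. The minor is $1+O(\delta)$, and we may
take $\nu=0$.

It\^o's formula then gives
\[
F=\int i\tr(G\,dH)+\frac12\int f\cdot Bf\,d\theta .
\]
For a bounded holomorphic function on ${\cal U}_\theta$, Cauchy's estimate shows
that subtracting its value at $0$ gains a factor $t/\tau$ on the final domain. By
(\ref{arcs}), $|f\cdot Bf|\lesssim n\tau\|f\|^2$. So the drift of $F(\xi)-F(0)$ is
at most a constant times
$N\|f\|^2\lesssim\Lambda^4N(N^{-2}+r_0^{-2})\le\delta$.

The covariation rate of the martingales at $\xi$ and $\xi'$ is
$\tr B\cL=\tr B\Theta+O(n\|R\|/b)$, and $\tr B\Theta=O(n/b)$. Subtraction in both
variables gains $(t/\tau)^2$. Lemma~\ref{arith} and $N^2\le nr_0$ give
$(t/\tau)^2n/b\lesssim1$. The subtracted covariation rate is thus deterministic
and bounded, up to $O(\delta)$.

Map the domain conformally onto the unit disc, respecting complex conjugation. The
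first $\ln^2n$ Taylor coefficients of the subtracted martingale form a real vector
martingale $\int\Sigma^{1/2}dW$, with $W$ a Brownian motion. The remaining
coefficients are negligible on smaller discs, because all quantities are
polynomially bounded. The deterministic part $\bar\Sigma$ of $\Sigma$ is positive
semidefinite, since $\tr B\Theta$ is a series in $mm'$ with nonnegative
coefficients. In operator norm,
$\|\Sigma^{1/2}-\bar\Sigma^{1/2}\|\le\|\Sigma-\bar\Sigma\|^{1/2}$. Replacing
$\Sigma$ by $\bar\Sigma$, we find that $F(\xi)-F(0)$ is w.o.p. within $\delta$ of a
centered holomorphic Gaussian field. Its covariance is $O(\ln n)$, so the field is
$O(\ell)$ w.o.p. This covariance is the double subtraction of
\[
\int\tr B\Theta\,d\theta=-\sum_{p\in\mathbb Z_n}\ln(1-\mu^2\hat S_p^2),
\]
where $\hat S_0$ now stands for $1-t$.

For $\xi=iE$ we have $m=e^{-i\vartheta}$ with $E=2\sin\vartheta$. The Gaussian
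approximation of $\Xi_A$ therefore has covariance
\[
\frac14\sum_{p\in\mathbb Z_n}
\ln\frac{g_p^2+4n^2\sin^2(\vartheta+\vartheta')}
{g_p^2+4n^2\sin^2(\vartheta-\vartheta')} .
\]
Here $g_0=2N(1+O(t))$, and $g_p\ge N$ because $|\hat S_p|\le1-t$. Cauchy's estimate
for the mixed derivative at $0$ gives $\sum_pg_p^{-2}\lesssim N^{-2}\ln n$. Also
$4n\sin(\vartheta\pm\vartheta')=(z\pm z')(1+O(t^2))$. So this covariance is within
$O(t\ln n)$ of that of $X_0+X$, on a slightly larger complex rectangle than the
one stated. The same argument with Taylor coefficients couples the two Gaussian
fields within $\delta$. For $A'$ only $p=0$ is present. Finally, sample $A$ given
$X_0+X$ and, independently, $A'$ given $X_0$.\eop

\section{Level correlations near the origin}\label{s3}

\subsection{The conditional kernel}

We use the following exact result (Ref.~\cite{DF}, Prop.~5; Ref.~\cite{FL},
Prop.~1.1 with $r=0$). Add a standard complex Ginibre matrix to a fixed matrix
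whose dimensions differ by $\nu$ and whose squared singular values are $a_l>0$.
The squared singular values of the sum are determinantal. Up to a conjugation the
kernel is
\begin{equation}\label{DF}
\frac1{2\pi i}\int_0^\infty du\oint du'\,\frac{e^{u'-u}}{u-u'}
\Bigl(\frac u{u'}\Bigr)^{\nu/2}J_\nu(2\sqrt{uy})J_\nu(2\sqrt{u'y'})
\prod_l\frac{u+a_l}{u'+a_l},
\end{equation}
where the contour encircles the points $-a_l$ but not $u$.

We show that, after a suitable unfolding, this kernel hardly depends on $A$. Put
$\psi_0(x)=\sqrt xJ_\nu(x)$ and $\psi_1(x)=x^{3/2}J'_\nu(x)/N$. Fix $L_1\ge1$ with
$L_1N\ge Lg_*$.

\begin{proposition}\label{kernel}
If $L_0$ is large, the following holds w.o.p. There is an odd holomorphic map
$x_A(z)=z+\Xi_A(z)+O(\delta)$, real on the real axis, such that given $A$ the
points $x_A(z(E_j))$ are determinantal on $(0,\frac32L_1N]$ with kernel
\begin{equation}\label{KA}
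K_A(x,x')=K_\nu(x,x')+\frac1N\sum_{i,j=0}^1
M_{ij}\Bigl(\frac xN,\frac{x'}N\Bigr)\psi_i(x)\psi_j(x')+O(e^{-cN}).
\end{equation}
On each of finitely many overlapping patches, $M_{ij}=M_{ij}^0+O(\delta)$ in
$C^1$. The smooth functions $M^0_{ij}$ do not depend on $n$ and are the same for
$A$ and $A'$. The number $M_{00}(0,0)$ is real.
\end{proposition}

\pf Put $\zeta=E/t$, $\beta=2N\zeta$, $P(w)=\det(tw+i{\cal H}_A)$ and
$\Phi(w)=-Nw^2+\ln P(w)$. By Proposition~\ref{clt},
\begin{equation}\label{Phi}
\Phi'(w)=2N(m-w)+O(\ell)=2N(1-w)+O(N\delta)
\end{equation}
for ${\rm Re}\,w\ge1/5$, $|w|\le L_0/2$.

For cylinder functions $\cC,\tilde\cC$ of order $\nu$, Lommel's primitive in $w$ of
$w\cC(\beta w)\tilde\cC(\beta'w)$ is
\[
{\cal W}(\beta,\beta';w)=
\frac{\beta'w\,\cC(\beta w)\tilde\cC'(\beta'w)
-\beta w\,\cC'(\beta w)\tilde\cC(\beta'w)}{\beta^2-\beta'^2}.
\]
For a rightward contour $\Sigma$ and an upward contour $\Sigma'$ in the right half
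plane, crossing once at $w_0$, put
\begin{equation}\label{form}
{\cal Q}(\cC,\tilde\cC)={\cal W}(\beta,\beta';w_0)+\frac1{2\pi i}
\int_\Sigma dw\int_{\Sigma'}dw'\,e^{\Phi(w)-\Phi(w')}
\frac{2ww'\,\cC(\beta w)\tilde\cC(\beta'w')}{w^2-w'^2}.
\end{equation}
By the residue theorem, $\cal Q$ is unchanged by deformations that move the
crossing. In (\ref{DF}) substitute $y=\beta^2/4N$, $u=Nw^2$, $u'=Nw'^2$, and open
the $u'$ contour across the positive axis. The kernel in the variable $\beta$
becomes $\sqrt{\beta\beta'}\,{\cal Q}(J_\nu,J_\nu)$ with $\Sigma=(0,\infty)$. We
take for $\Sigma'$ the segment $1+i[-L_2,L_2]$, continued horizontally to the rays
$\arg w'=\pm\pi/3$ and then along them. Here $L_1\ll L_2\ll L_0$.

{\it The unfolding.} Let $w(\zeta)=1+i\zeta+O(\delta)$ be the critical point of
$\Phi(w)+i\beta w$. Write the critical value as $\Omega(\zeta)+ix(\zeta)$, with
$\Omega$ even and $x$ odd. Both are real for real $\zeta$, and
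$dx/d\beta=(w(\zeta)+w(-\zeta))/2$. If $F$ is omitted from (\ref{F}), the critical
point is $w=m+i\zeta$, that is $\xi=iE$. Then $dx/d\beta=\sqrt{1-E^2/4}$ and
$x=z(E)$. Restoring $F$ changes the critical value by $F(iE)+O(\ell/N)$. Hence
$x=z+\Xi_A+O(\delta)$, and this is the map $x_A$. After conjugation by
$e^{\Omega}$, the kernel in the variable $x$ is
$\sqrt{xx'}\,{\cal JQ}(J_\nu,J_\nu)$, where
\[
{\cal J}=e^{\Omega(\zeta')-\Omega(\zeta)}
\Bigl(\frac{\beta\,d\beta}{x\,dx}\,\frac{\beta'd\beta'}{x'dx'}\Bigr)^{1/2}.
\]
The square root is even in each variable and equals $1+O(\delta)$.

{\it Truncation.} We use the disc of radius $1/4$ about $\zeta_0=0$, and finitely
many discs of radius $1/16$ about points $\zeta_0\in[1/8,L_1]$. Choose them so that
the discs of half the radii cover $[0,L_1]$. For the moment let $\zeta>0$ be real
and in one of the discs, and let $0<\zeta'\le L_1$.

If $\zeta_0\ne0$, write $J_\nu=(H^++H^-)/2$ in terms of Hankel functions. For
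$H^\pm$ deform $\Sigma$ to $[0,\pm i\zeta_0]$ followed by a horizontal half line.
The two imaginary segments cancel, because $P(-w)=(-1)^\nu P(w)$ and
$(iu)^\nu H^+(iu)=-(-iu)^\nu H^-(-iu)$ for $u>0$.

In all cases we may now cut $\Sigma$ to $1/4\le{\rm Re}\,w\le2$, and $\Sigma'$ to
its vertical segment, at a cost $O(e^{-cN})$. Indeed, by (\ref{Phi}), on the
retained parts the $w$ integrand is at most $e^{\Omega(\zeta)+N/16+o(N)}$ and the
$w'$ integrand at most $e^{-\Omega(\zeta')+o(N)}$. On the discarded parts we use
that the zeros of $P$ are imaginary.
\begin{itemize}
\item $|P|$ increases with ${\rm Re}\,w$. So for ${\rm Re}\,w\le1/4$ the $w$
integrand is at most $e^{\Omega(\zeta)-7N/16+o(N)}$.
\item With $u={\rm Re}\,w$, the function $u^{-1}\partial_u\ln|P|$ decreases, and
it equals $N+o(N)$ at $u=2$. So for $u\ge2$ the logarithm of the $w$ integrand
starts below $\Omega(\zeta)-15N/16+o(N)$ and has an upper bound of slope $-Nu/2$.
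\item On the horizontal parts of $\Sigma'$, (\ref{Phi}) gains a factor
$e^{-NL_2^2/3}$. On the rays, with $r=|w'|$, we have
$|P'/P|\le2P'(r)/P(r)\le5Nr/L_2$, since $P'(r)/(rP(r))$ decreases. The factor
$|e^{Nw'^2}|=e^{-Nr^2/2}$ dominates this and the growth of $J_\nu$.
\end{itemize}

{\it Analytic coefficients.} Keep the truncated contours. For $\zeta_0\ne0$ extend
$\cal Q$ linearly from $\cC=H^\pm$. Now let $\zeta$ range over the complex disc,
and $\zeta'$ over the rectangle $|{\rm Re}\,\zeta'|\le L_1+1$,
$|{\rm Im}\,\zeta'|\le1/2$. A cylinder function is determined by
$\cC_0=\cC(x)$ and $\cC_1=x\cC'(x)/N$. So there are unique coefficients with
\begin{equation}\label{M}
{\cal JQ}(\cC,\tilde\cC)-{\cal W}(x,x';1)
=\frac1N\sum_{i,j}M_{ij}\,\cC_i(x)\tilde\cC_j(x')
\end{equation}
for all $\cC,\tilde\cC$. For $\cC=\tilde\cC=J_\nu$ this is (\ref{KA}).

The $M_{ij}$ are holomorphic. To see this, note that $r\mapsto\cC(xr)$ solves
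$(r\partial_r)^2\cC=(\nu^2-x^2r^2)\cC$. Its values are thus combinations of
$\cC_0,\cC_1$ with coefficients entire in $x^2$. Taking $r=w\beta/x$ shows that the
origin causes no branching and no singularity. It also shows that $M_{ij}$ is even
in $\zeta'$, and in $\zeta$ when $\zeta_0=0$. The poles of the two Lommel terms at
$x'=x$ cancel, because both residues are given by the same Wronskian. By evenness
there is no pole at $x'=-x$. For $\zeta_0=0$ and real arguments the $M_{ij}$ are
real, by the symmetry of the contours.

{\it Asymptotics.} By Cauchy's formula it suffices to prove
$M_{ij}=M^0_{ij}+O(\delta)$ when $\zeta$ and $\zeta'$ both lie on the boundaries of
their domains. By evenness we may assume ${\rm Re}\,\zeta,{\rm Re}\,\zeta'\ge0$.
There $|\zeta|$, $|\zeta'|$ and $|\zeta\pm\zeta'|$ are bounded below, so the Hankel
asymptotics are uniform on the contours.

Take $\cC=H^\varsigma$ and $\tilde\cC=H^{-\varsigma'}$, with signs
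$\varsigma,\varsigma'$. The saddle points $w(\varsigma\zeta)$ and
$w(\varsigma'\zeta')$ are a fixed distance apart. Keeping the endpoints, deform
$\Sigma$ to the horizontal line through the first and $\Sigma'$ to the vertical line
through the second. Relative to the saddle values, the exponents are
$-N(w-w(\varsigma\zeta))^2(1+O(\delta))$ and
$N(w'-w(\varsigma'\zeta'))^2(1+O(\delta))$. So the connecting segments, a
neighborhood of the crossing and the term ${\cal W}(\beta,\beta';w_0)$ are all
exponentially smaller than the product of the saddle values.

Laplace's method now applies. The left side of (\ref{M}), divided by
$H^\varsigma(x)H^{-\varsigma'}(x')$, equals
$N^{-1}[\varphi_{\varsigma\varsigma'}(\zeta,\zeta')+O(\delta)]$. The function
$\varphi$ is computed from $w(\zeta)=1+i\zeta$, $\Phi''=-2N$ and $x=2N\zeta$ alone,
so it depends neither on $A$ nor on $n$. Finally,
$(H^\pm_0,H^\pm_1)=H^\pm(x)\,(1,\pm2i\zeta+O(\delta))$. Inverting these two vectors
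in each variable gives the $M_{ij}$ with the stated accuracy.\eop

\subsection{Proof of Theorem~\ref{main}}

Write $\chi^*K(x,x')=\sqrt{\chi'(x)\chi'(x')}\,K(\chi(x),\chi(x'))$. Throughout,
$0<x,x'\lesssim N$.

{\it Changes of variable.} Let $\chi(x)=x+\Psi(x/N)$, where $\Psi$ is odd, real on
the real axis, and bounded by $\Psi_0\le\ell$ on a fixed complex neighborhood of
the interval. We claim that
\begin{equation}\label{pull}
\chi^*K_\nu=K_\nu+\frac{\Psi'(0)}N\psi_0(x)\psi_0(x')
+O\Bigl(\ell\Psi_0\frac{1+x+x'}{N^2}\Bigr),\qquad
\sqrt{\chi'}\,\psi_i\circ\chi=\psi_i+O\Bigl(\Psi_0\frac{1+x}N\Bigr).
\end{equation}
The second formula follows from $|x\psi_i'(x)|\lesssim1+x$.

For the first, write an infinitesimal displacement as $x\,e(x^2/N^2)/N$, with $e$
smooth and $O(\Psi_0)$. Let $e,\tilde e$ be its values for $x,x'$. The displacement
changes $K_\nu$ by
\[
\frac{e+\tilde e}{2N}(x\partial_x+x'\partial_{x'}+1)K_\nu
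+\frac{e-\tilde e}{2N}(x\partial_x-x'\partial_{x'})K_\nu
+O\Bigl(\Psi_0\frac{x^2+x'^2}{N^3}\Bigr).
\]
By (\ref{rhoX}), $(x\partial_x+x'\partial_{x'}+1)K_\nu=\psi_0(x)\psi_0(x')$. By
Lommel's formula,
$(x^2-x'^2)(x\partial_x-x'\partial_{x'})K_\nu=O((1+x+x')^2)$. Also
$e-\tilde e=O(\Psi_0|x^2-x'^2|/N^2)$. Integrating along the maps
$x+u\Psi(x/N)$, $0\le u\le1$, proves (\ref{pull}).

{\it Comparison of kernels.} Use the coupling of Proposition~\ref{clt}, with the
Ginibre components independent of everything else. Given $A$, the points $z(E_j)$
have kernel $K_1=x_A^*K_A$. Given $A'$ and $X$, the preimages under $\phi$ of the
unfolded reference levels have kernel $K_2=(x_{A'}\circ\phi)^*K_{A'}$.

The maps $x_A$ and $x_{A'}\circ\phi$ both equal $z+X_0+X+O(\delta)$. So they differ
by a map $\chi$ with $\Psi_0\le\delta$. Apply (\ref{KA}) and (\ref{pull}), and use
$\psi_1=O(x/N)$. W.o.p.,
\begin{equation}\label{K12}
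K_{1,2}=K_\nu+O\Bigl(\frac\ell N\Bigr),\qquad
K_1-K_2=\frac\Delta N\psi_0(z)\psi_0(z')+O\Bigl(\delta\frac{1+z+z'}{N^2}\Bigr).
\end{equation}
Here $\Delta=\Psi'(0)+M^A_{00}(0,0)-M^{A'}_{00}(0,0)=O(\delta)$ is real and does not
depend on $z,z'$. Off the good event set $K_1=K_2=K_\nu$ and $\Delta=0$. Choose
$\lambda$ so that $N(1-1/\lambda)$ is the mean of $\Delta$ on the good event. By
(\ref{pull}), multiplying the points by $\lambda$ preserves (\ref{K12}) and makes
$\langle\Delta\rangle=0$.

{\it Connected functions.} For a mixture of determinantal processes, $T_k$ is a sum
over partitions of $\{1,\dots,k\}$ of joint cumulants of the conditional connected
functions. The latter are signed sums of cyclic products of $K(z_i,z_j)$. For
$k\ge2$ we may subtract $K_\nu(z_i,z_i)$ from each singleton. Every term then has
$k$ factors. Each factor is a deterministic $O(1/(1+d))$ plus a random $O(\ell/N)$.

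Replace $K_1$ by $K_2$ one factor at a time. The remainder in (\ref{K12}) gives an
error of the size (\ref{err}). The term with $\Delta$ has mean zero unless it meets
another random part, and then it contributes $O(\delta N^{-2}(1+d)^{2-k})$. Since
$d\le\max z_i$, this too is within (\ref{err}).

{\it The bad event.} The contribution of an event of probability $p_0$ to a
$k$-point density of the $E_j$ is nonnegative and has integral at most $n^kp_0$.
Given $A$, the joint density of the $E_j$ is a polynomial times an average of
shifted Gaussians. Hence this contribution is entire, and bounded by
$\exp(n^{C})$ for $|E_i|\le2$. On $[0,1]^k$ it is therefore within $e^{-n}$ of a
polynomial of degree $n^{C+1}$ in each variable. Nikolskii's inequality bounds the
supremum of such a polynomial by $O({\rm degree}^{2k})$ times its $L^1$ norm. So the
contribution is pointwise at most $n^{C'}(p_0+e^{-n})$, which is negligible. For the
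reference ensemble apply this given $X$. Bad values of $X$ are negligible in
(\ref{rhoX}) by the Cauchy--Schwarz inequality.

{\it The reference ensemble.} After averaging over $A'$ it is the chGUE, and it is
independent of $X$. Its kernel in $y=n'E^2$ is $\sum_{j<n'-\nu}l_j(y)l_j(y')$, where
$l_j$ are the orthonormal Laguerre functions. The formula
\[
e^{-y}y^{\nu/2}L_j^\nu(y)=\frac1{j!}\int_0^\infty e^{-u}u^{j+\nu/2}
J_\nu(2\sqrt{uy})\,du
\]
gives $l_j(y)=J_\nu(2\sqrt{jy})+O(\sqrt y+(j+1)^{-1})$ for $y\le1$. Summing over
$j$, the unfolded kernel is $K_\nu+O(n^2/\sqrt{n'})=K_\nu+O(n^{-4})$ for
$z,z'\le n$. One more replacement of factors turns the connected functions of $K_2$
into $T_k^X$, within the error (\ref{err}).\eop

\subsection{Explicit results in the KM and AA domains}

Let $a_*=\sum_{p\ne0}g_p^{-2}$, and let $\rho_k^{(0)}=\det[K_\nu(z_i,z_j)]$. For
bounded $z$ we have $X(z)=X'(0)z+O(\ell/g_*^3)$ w.o.p., and
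$\langle X'(0)^2\rangle=a_*/4$. Expanding (\ref{rhoX}) gives the first statement
below. The large argument expansion of $J_\nu$ gives the second.

\begin{corollary}\label{expl}
Assume the hypotheses of Theorem~\ref{main}. For bounded $z_i$, with
${\cal E}=\sum_iz_i\partial_i$,
\begin{equation}\label{KMk}
\rho_k=\Bigl[1+\frac{a_*}8({\cal E}+k)({\cal E}+k-1)\Bigr]\rho_k^{(0)}
+O(\delta g_*^{-2}).
\end{equation}
If all $z_i$ and $|z_i-z_j|$, $i\ne j$, lie in $[g_*/L,Lg_*]$ (the AA domain), then
$\pi^kT_k$ is, up to $O(\delta g_*^{-k})$, the connected part of
$\langle\det[{\cal K}(z_i,z_j)]\rangle$, where
\begin{equation}\label{AAk}
{\cal K}(z,z')=\frac{\sin(\phi(z)-\phi(z'))}{z-z'}
-(-1)^\nu\frac{\cos(\phi(z)+\phi(z'))}{z+z'}.
\end{equation}
\end{corollary}

The remaining averages are Gaussian; for example
$\langle e^{2iX(z)}\rangle=\cD(z)$. For $1\le z\le Lg_*$, Theorem~\ref{main} gives
\begin{equation}\label{dos}
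\pi T_1=1-(-1)^\nu\cD(z)\frac{\cos2z}{2z}+O(z^{-2}+\delta z^{-1}).
\end{equation}
Put $\cD_i=\cD(z_i)$, $\cD_\pm=\cD((z_1\pm z_2)/2)$ and
$\varrho=\cD_-^2/\cD_+^2$. In the AA domain, up to $O(\delta g_*^{-2})$,
\begin{align}
\pi^2T_2={}&\partial_1\partial_2\Gamma-\frac1{2(z_1-z_2)^2}-\frac1{2(z_1+z_2)^2}
+(-1)^\nu\Bigl\{\Bigl[\frac{\partial_2\Gamma}{z_1}+\frac1{z_1^2-z_2^2}\Bigr]
\cD_1\sin2z_1+(1\leftrightarrow2)\Bigr\}\nonumber\\
&+\cD_1\cD_2\Bigl[\frac{\varrho-1}{8z_1z_2}+\frac\varrho{2(z_1-z_2)^2}\Bigr]
\cos2(z_1-z_2)\nonumber\\
&+\cD_1\cD_2\Bigl[\frac{\varrho^{-1}-1}{8z_1z_2}
-\frac{\varrho^{-1}}{2(z_1+z_2)^2}\Bigr]\cos2(z_1+z_2).\label{T2}
\end{align}

To evaluate $\cD$, note that $\sum_p\hat S_p^2\asymp n/r_0$ and
$1-|\hat S_p|\gtrsim\min\{1,(r_0|p|/n)^s\}$ for $|p|\le n/2$. For $|p|\ll n/r_0$
the tail of the profile gives
\begin{equation}\label{gp}
g_p\sim g\,|2\pi p|^s,\qquad
g=\frac{4n^{1-s}r_0^{2\alpha}}{A_0}\int_0^\infty\frac{1-\cos u}{u^{2\alpha}}\,du .
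\end{equation}
This $g$ is the $\sigma$ model conductance of Ref.~\cite{GT}. For $\alpha>3/4$ we
have $g\asymp g_*$, and dominated convergence yields
\begin{equation}\label{Dlim}
\cD(gu)\to\prod_{p\ge1}\Bigl(1+\frac{u^2}{(2\pi p)^{2s}}\Bigr)^{-1},\qquad
g^2a_*\to2\sum_{p\ge1}(2\pi p)^{-2s}.
\end{equation}
For $\nu=0$ and $k\le2$, Eqs.~(\ref{KMk}), (\ref{dos}) and (\ref{T2}) then reduce,
to the stated accuracy, to the KM and AA formulas of Ref.~\cite{GT}.

\section{Critical statistics and the role of the exponent}\label{s4}

\subsection{Finite temperature fermions at $\alpha=1$}

Here $\hat S_p=e^{-2\pi r_0|p|/n}+O(e^{-\pi r_0})$ and $g=2r_0$. So
$\cD(z)=(z/2g)/\sinh(z/2g)$, up to a relative error $O(\delta)$, on a complex
neighborhood of our window.

\begin{corollary}
Let $\alpha=1$ and $n^\varepsilon\le r_0\le n^{1-\varepsilon}$. In the AA domain,
for every fixed $k$ and $\nu$, $\pi^kT_k$ equals up to $O(\delta g^{-k})$ the
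connected part of the determinant with kernel
\begin{equation}\label{FT}
\cD\Bigl(\frac{z-z'}2\Bigr)\frac{\sin(z-z')}{z-z'}
-(-1)^\nu\,\cD\Bigl(\frac{z+z'}2\Bigr)\frac{\cos(z+z')}{z+z'}.
\end{equation}
\end{corollary}

For $\nu=0$ this is the kernel of the solvable model of Ref.~\cite{GV} in the same
domain. The agreement found in Ref.~\cite{GT} for $k\le2$ thus holds for all $k$.

\medskip
\pf The process $X$ is the odd part of a Gaussian process $\tilde X$ with
$\langle(\tilde X(u)-\tilde X(u'))^2\rangle=-2\ln\cD((u-u')/2)$. Write (\ref{AAk})
as a sum over $u=\pm z$, $u'=\pm z'$ of $e^{iX(u)-iX(u')}/(u-u')$, times
deterministic factors of product form. Replacing $X$ by $\tilde X$ only conjugates
the kernel.

For distinct row and column arguments, the determinant is a sum of Cauchy
determinants $\det[1/(u_i-u'_j)]$ times exponentials. The average multiplies each
Cauchy determinant by
\[
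\prod_{i,j}\cD\Bigl(\frac{u_i-u'_j}2\Bigr)\Big/
\prod_{i<j}\cD\Bigl(\frac{u_i-u_j}2\Bigr)\cD\Bigl(\frac{u'_i-u'_j}2\Bigr).
\]
For $\cD(z)=(z/2g)/\sinh(z/2g)$, the hyperbolic Cauchy identity turns the product
into $\det[\cD((u_i-u'_j)/2)/(u_i-u'_j)]$. Resum and let $z'_i\to z_i$.\eop

\subsection{The conjecture for other exponents}

Ref.~\cite{GT} proposes, for $\nu=0$, to keep the form that the TLCF takes at
$\alpha=1$ and to insert the determinant (\ref{Dlim}) of a general $\alpha$. In the
AA domain the proposal is minus the square of (\ref{FT}), plus terms that do not
oscillate.

\begin{corollary}
Let $3/4<\alpha<3/2$, $\alpha\ne1$, and assume (\ref{cond}). There are points of the
AA domain at which the conjectured TLCF differs from $\pi^2T_2$ by at least
$cg^{-2}$, which is the order of $T_2$ itself.
\end{corollary}

\pf The coefficients in (\ref{T2}) vary on the scale $g$, so distinct harmonics
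cannot cancel throughout a square of side $\pi$. The conjectured coefficient of
$\cos2(z_1-z_2)$ is $\cD_-^2/2(z_1-z_2)^2$. Let $U(z)=z/\cD(z)$, formed with the
limiting product, so that $U$ is entire. This coefficient agrees with (\ref{T2})
exactly when
\[
U(x+y)U(x-y)=U(x)^2-U(y)^2,\qquad x,y=(z_1\pm z_2)/2 .
\]
If this holds on an open set, it holds everywhere. The order $y^2$ then gives
$UU''-U'^2=-1$. Differentiating shows that $U''/U$ is constant, so the zeros of $U$
are equally spaced. But they are $0$ and $\pm ig(2\pi p)^s$, $p\ge1$, which forces
$s=1$.\eop

\subsection{Strong disorder}

Some lower bound on $r_0$ is necessary. For $\alpha<1$, $g_*$ diverges with $n$ at
any fixed $r_0$, yet for small $r_0$ there are no levels at $z=O(1)$. The proof uses
the fractional moments of Aizenman and Molchanov \cite{AM}. A similar effect of
complex diagonal disorder was predicted for non-Hermitian power-law matrices in
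Ref.~\cite{DK}.

\begin{proposition}
Let $\nu=0$ and $\max(1,1/\alpha)<p<2$. If $r_0$ is below a constant depending only
on $\alpha$ and $p$, then $\langle\#\{j:E_j\le E\}\rangle\lesssim nE^p$ for all $n$
and $E$.
\end{proposition}

\pf Let $C^{(i)}$ be $C$ without row and column $i$. For $j\ne i$,
\[
(C^{-1})_{ij}=-(C^{-1})_{ii}\sum_{l\ne i}C_{il}\,((C^{(i)})^{-1})_{lj}.
\]
The reciprocal of $(C^{-1})_{ii}$ is $C_{ii}$ plus an independent term. Since $p<2$,
the average of $|(C^{-1})_{ii}|^p$ over $C_{ii}$ is at most $c_pS(0)^{-p/2}$. Next
average over the rest of row $i$. Let $m_p$ be the maximum of
$\sum_j\langle|(C^{-1})_{ij}|^p\rangle$ over $i$ and over all principal submatrices;
it is finite by induction on the size. We obtain
\[
m_p\le c_pS(0)^{-p/2}\Bigl(1+m_p\sum_{r\ne0}S(r)^{p/2}\Bigr).
\]
For $r_0\le1$ we have $S(0)\asymp1$, and the sum is $O(r_0^{\alpha p})$ because
$\alpha p>1$. So $m_p\lesssim1$ for small $r_0$. Finally, concavity gives
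$\sum_jE_j^{-p}\le\sum_{i,j}|(C^{-1})_{ij}|^p$.\eop

\section{Application: the exponent proposed for QCD}\label{s5}

Following Ref.~\cite{GO}, Ref.~\cite{GT} proposes $\alpha=3/4$ as a model of the
Dirac operator in a background of instantons. For $\alpha\le3/4$ the sum in
(\ref{Dlim}) diverges and the product vanishes for $u\ne0$. Theorem~\ref{main} still
applies, in every sector $\nu$, under condition (\ref{cond}). Equation (\ref{gp})
and the bounds preceding it give
\begin{equation}
a_*\sim\frac{\ln(n/r_0)}{\pi g^2}\quad(\alpha=3/4),\qquad
a_*\asymp\frac1{nr_0}\quad(\alpha<3/4).
\end{equation}
In both cases $\max_pg_p^{-2}=o(a_*)$. Expanding the logarithm of $\cD$ we get
\begin{equation}
\cD(z)=e^{-a_*z^2/2}+o(1),\qquad 0\le z\le Lg_* .
\end{equation}
By (\ref{dos}), the oscillations of the DoS have a Gaussian envelope. At
$\alpha=3/4$ they die out at $z\asymp g/\sqrt{\ln(n/r_0)}$, before the Thouless
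scale $g$ is reached. The correction (\ref{KMk}) is then larger than $g^{-2}$ by the
factor $\ln(n/r_0)$. These are statements about the matrix model; we make no claim
about its accuracy for QCD.

\section{Conclusion}

Under condition (\ref{cond}) and for $1/2<\alpha<3/2$, the level correlations of the
chiral power-law ensemble near the origin are those of the chGUE after a Gaussian
change of coordinates, with the error (\ref{err}). This proves the KM and AA
formulas of Ref.~\cite{GT} in that regime. It extends them to all orders, to
$\nu>0$ and to $\alpha\le3/4$. Among the exponents $3/4<\alpha<3/2$, the conjectured
two-level function is correct in the AA domain only at $\alpha=1$. We have not
treated the endpoint $\alpha=3/2$, large bandwidths that stay fixed as
$n\to\infty$, or the region $g_*\gtrsim r_0^2$.

\begin{thebibliography}{99}
\bibitem{VZ} J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. {\bf 70}, 3852 (1993).
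\bibitem{AS} B.L. Altshuler and B.I. Shklovskii, Sov. Phys. JETP {\bf 64}, 127 (1986).
\bibitem{KM} V.E. Kravtsov and A.D. Mirlin, JETP Lett. {\bf 60}, 656 (1994).
\bibitem{AA} A.V. Andreev and B.L. Altshuler, Phys. Rev. Lett. {\bf 75}, 902 (1995).
\bibitem{Tak} K. Takahashi and S. Iida, cond-mat/0011003;
K. Takahashi, cond-mat/0403284.
\bibitem{prbm} A.D. Mirlin, Y.V. Fyodorov, F.-M. Dittes, J. Quezada, and
T.H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).
\bibitem{GT} A.M. Garc\'{\i}a-Garc\'{\i}a and K. Takahashi,
{\it Long range disorder and Anderson transition in systems with chiral symmetry},
cond-mat/0403557.
\bibitem{GV} A.M. Garc\'{\i}a-Garc\'{\i}a and J.J.M. Verbaarschot,
Nucl. Phys. {\bf B586}, 668 (2000).
\bibitem{EK} L. Erd\H{o}s and A. Knowles, arXiv:1309.5106.
\bibitem{YY} H.-T. Yau and J. Yin, arXiv:2501.01718.
\bibitem{ER} L. Erd\H{o}s and V. Riabov, arXiv:2506.06441.
\bibitem{FYY} J. Fan, F. Yang, and J. Yin, arXiv:2604.12248.
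\bibitem{CL} Z. Che and P. Lopatto, arXiv:1908.04060.
\bibitem{JPB} R.A. Jalabert, J.-L. Pichard, and C.W.J. Beenakker,
Europhys. Lett. {\bf 24}, 1 (1993).
\bibitem{BK} E.B. Bogomolny and J.P. Keating, Phys. Rev. Lett. {\bf 77}, 1472 (1996).
\bibitem{KT} V.E. Kravtsov and A.M. Tsvelik, Phys. Rev. B {\bf 62}, 9888 (2000).
\bibitem{Joh} E. Br\'ezin and S. Hikami, Nucl. Phys. {\bf B479}, 697 (1996);
K. Johansson, Commun. Math. Phys. {\bf 215}, 683 (2001).
\bibitem{SW} P. von Soosten and S. Warzel, arXiv:1811.10517.
\bibitem{DF} P. Desrosiers and P.J. Forrester, J. Approx. Theory {\bf 152}, 167 (2008).
\bibitem{FL} P.J. Forrester and D.-Z. Liu, arXiv:1503.07955.
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. {\bf 157}, 245 (1993).
\bibitem{DK} G. De Tomasi and I.M. Khaymovich, arXiv:2302.00015.
\bibitem{GO} A.M. Garc\'{\i}a-Garc\'{\i}a and J.C. Osborn, hep-th/0312146.
\end{thebibliography}
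\end{document}
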